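# Adaptive Wage Setting at Every Precision

Claude

*Autonomous unpublished manuscript*

### Optimal Prior-Free Regret in Monopsony Markets

**Abstract**

A monopsonist posts wages to $K$ workers and learns a worker's productivity only by hiring. [Gonzalez Perez, 2023] states a regret bound of $\mathcal O(K^{2/3}\log^{1/3}K)$ for arbitrary sequences of workers. We show that minimax regret in that setting is in fact $K/4+\mathcal O(K^{2/3})$, and we give a bound which does hold for every sequence. A single policy has regret $\mathcal O(K^{2/3}\sqrt D)$ against each wage or wage rule of description length $D$, without knowing $D$. For a constant wage, the first $\frac13\log_2K$ binary digits are free. As a result, regret against all real wages is $\mathcal O(K^{2/3})$, with no logarithm, whenever mean productivity rises with the reservation wage or exceeds it. A matching lower bound shows that our family of policies is optimal, up to an absolute constant, at all sufficiently fine precisions at once.

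**Key Words:** Adverse Selection, Monopsony, Online Learning, Parameter-Free Regret, Hannan Consistency

## 1 Introduction

In the generalised monopolist problem (GMP) of [Gonzalez Perez, 2023], a firm learns which wage to offer from acceptances and from the output of the workers it hires. The main theorem of that paper (Theorem 3) asserts that Tempered Exp3 on a fixed grid has regret $\mathcal O(K^{2/3}\log^{1/3}K)$ on every sequence.

The difficulty is that a very small raise can attract workers who destroy value. All profitable wages may then lie between two grid points, and the theorem fails. A firm without priors does not know how finely it must set its wage. We determine what this ignorance costs.

**Contribution to the Literature.** Our main result, Theorem 4, holds for all sequences, including adaptively chosen ones. For each $R\in[K^{2/3},K/2]$ it provides one policy whose regret against any comparator of complexity $D$ is, with probability $1-\delta$,

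$$\mathcal O\Big(R+K\sqrt{\big(D+\log(1/\delta)\big)/R}\Big).$$

The policy depends on neither $D$ nor $\delta$. Comparators may vary over time or with observable characteristics of the worker. There are three main consequences.

1. In markets with adverse selection, or in which hiring is efficient, regret against all real wages is $\mathcal O(K^{2/3})$. This also closes the logarithmic gap in the optimal taxation problem of [Cesa-Bianchi et al., 2025].
2. One policy is Hannan consistent under every *iid* distribution of workers, with or without atoms.
3. The trade-off between coarse and fine wages is optimal. Every policy is matched, up to an absolute constant, by one of ours at all precisions beyond $\frac13\log_2K+40$ digits.

**Paper Structure.** Sections 2 and 3 give the model and the related work. Section 4 explains when wages can be rounded. Section 5 states the algorithm and the bounds, Section 6 gives two applications, and Section 7 concludes. The longer proofs are in the Appendix.

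## 2 Set-Up, Notation and Regret

**Set-Up.** Worker $i\le K$ has productivity $u_i\in[0,1]$ and reservation wage $v_i\in[0,1]$. Let $G_i(x)=\mathbb 1(x\ge v_i)$. For a known weight $\lambda\in[0,1]$, the wage $x\in[0,1]$ yields welfare

$$S_i(x)=G_i(x)\big(u_i-x+\lambda(x-v_i)\big)=G_i(x)(u_i-v_i)-(1-\lambda)(x-v_i)^+. \tag{1}$$

All values of $S_i$ lie in $[u_i-1,u_i]$, so regret is at most one per period.

After offering $x_i$, the firm observes $G_i(x_i)$ and $u_iG_i(x_i)$ with a known probability $p$, independently of everything else. Otherwise it observes a blank. The GMP is the case $p=1$, and $p<1$ is the label efficient extension in [Gonzalez Perez, 2023]. We assume $pK\ge8$ and write

$$\rho=K^{2/3}p^{-1/3}.$$

**Comparators.** The wages with $n$ binary digits form the set $X_n=\{j2^{-n}:0\le j\le2^n\}$. A *wage rule* $e$ announces a wage $x_i^e$ to the firm before each offer. The firm may supply a countable, possibly empty, family $\mathcal E$ of rules. Their description lengths must satisfy $D(e)\ge1$ and $\sum_e2^{-D(e)}\le1$.

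**Regret.** For a rule or constant wage $e$, define

$$\mathrm{Reg}_t(e)=\sum_{i\le t}\big(S_i(x_i^e)-S_i(x_i)\big),\qquad \mathcal R=\mathbb E\Big[\sup_{x\in[0,1]}\mathrm{Reg}_K(x)\Big].$$

A policy is *Hannan consistent* if $\limsup_t t^{-1}\sup_x\mathrm{Reg}_t(x)\le0$ almost surely. An *adaptive* environment may choose $(u_i,v_i)$ and the announcements using everything that happened before period $i$.

## 3 Literature Review

Setting $u_i=1$ and reflecting $x$ and $v_i$ about $1/2$ gives the taxation problem of [Cesa-Bianchi et al., 2025]. For fixed $\lambda\in(0,1)$, they prove an *iid* lower bound of $c(\lambda)K^{2/3}$ and an adversarial upper bound of $\mathcal O(K^{2/3}\log^{1/3}K)$. For $\lambda=0$ this is posted pricing [Kleinberg and Leighton, 2003]. There the logarithm can be removed with the bandit algorithm of [Audibert and Bubeck, 2009], because the reward is observed. For $\lambda>0$ the reward is not observed.

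The GMP with $\lambda=0$ is also the first-price auction with bandit feedback of [Cesa-Bianchi et al., 2024]. They prove a lower bound of $K/13$ in general, and a $K^{2/3}$ rate under smoothness. Proposition 3 is their argument, extended to all $\lambda$ and tuned to the sharp constant. [Zuo, 2026] studies experts whose losses are sums of two monotone functions. He obtains $\tilde{\mathcal O}(\sqrt K)$ regret from two observations per period, and a $K^{2/3}$ lower bound for one observation and many experts.

Trade-offs between the regrets to different comparators appear in [Lattimore, 2015] and [Marinov and Zimmert, 2021]. Their bounds grow polynomially with the number of actions, which here is exponential in the precision.

We borrow several ideas.

- Querying a monotone function at the quantiles of exponential weights is due to [Okoroafor et al., 2023], who use it to estimate distribution functions.
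- Exponential weights on trees appear in [Cesa-Bianchi et al., 2017] and [Martin et al., 2022].
- Expert-specific learning rates with second-order corrections come from [Gaillard et al., 2014], [Koolen and van Erven, 2015] and [Chen et al., 2021].
- Our lower bound uses a safe but uninformative action, as in [Marinov and Zimmert, 2021], together with many noisy binary searches in the sense of [Karp and Kleinberg, 2007].

## 4 Offline and Online Wage Rounding

### 4.1 The Offline Cost of Rounding

For a law $F$ of $(u,v)$, let $W_F(x)$ be expected welfare at wage $x$. The rounding error is

$$\gamma_n(F)=\sup_{[0,1]}W_F-\max_{X_n}W_F.$$

**Definition 1.** *Regular Markets.* $F$ is regular if $\mathbb E[u\mid v]$ is nondecreasing in $v$, or if $\mathbb E[u\mid v]\ge v$ almost surely.

The first condition is adverse selection: better workers ask for more. The second says that hiring is efficient. The empirical law of a sequence is regular if $v_i<v_j$ implies $u_i\le u_j$, or if $u_i\ge v_i$ for all $i$.

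**Lemma 2.** Let $h=2^{-n}$.

- (a) If $F$ is regular, then $\gamma_n\le2h$.
- (b) If the possible values of $v$ are at least $h$ apart, then $\gamma_n\le h$.
- (c) If $v$ has density at most $L$, then $\gamma_n\le Lh$.
- (d) For every $F$, $\gamma_n\le1/4+2h$ and $\gamma_n\to0$.

*Proof:* Let $x\notin X_n$ have neighbours $x^-<x<x^+$ in $X_n$. By (1),

$$W_F(x)-W_F(x^-)\le\alpha^-:=\mathbb E[(u-v)\mathbb 1(x^-<v\le x)],$$

$$W_F(x)-W_F(x^+)\le\alpha^+:=h+\mathbb E[(v-u)\mathbb 1(x<v\le x^+)].$$

For (a), efficiency gives $\alpha^+\le h$. Under monotonicity, either $\alpha^-\le0$, or $\mathbb E[u\mid v]>x^-$ at some $v\le x$. In the latter case the same holds at all larger $v$, so $\alpha^+\le2h$.

In (b), one of the two intervals has probability zero. In (c), $\alpha^-\le Lh$.

For (d), let the two intervals have probabilities $a$ and $b$. Then $\alpha^-\le a(1-x)+h$ and $\alpha^+\le bx+2h$. Hence

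$$\min(\alpha^-,\alpha^+)\le x\alpha^-+(1-x)\alpha^+\le(a+b)x(1-x)+2h\le1/4+2h.$$

Finally, $\gamma_n\to0$ because $W_F$ is right-continuous. $\square$

### 4.2 Rounding in Adaptive Settings

**Proposition 3.** *Linear Regret on Unrestricted Markets.* For every policy and every $\epsilon>0$, some *iid* market with two worker types has $\mathcal R\ge K/4-\epsilon$. Hence so does some fixed sequence.

*Proof:* Take $N$ large and $\tau=N^{-2}$, and draw $\theta$ uniformly from $\{1/2+j\tau:0\le j<N\}$. Let $(u,v)$ be $(1,\theta)$ or $(0,\theta+\tau)$ with equal probability. Expected welfare is maximal at $\theta$, where it is at least $1/4-1/(2N)$. It is nonpositive outside $[\theta,\theta+\tau)$.

Feedback takes at most four values. Given the policy's random seed, all its possible offers therefore lie in a set of at most $4^K$ wages which does not depend on $\theta$. It ever enters $[\theta,\theta+\tau)$ with probability at most $4^K/N$. Let $N\to\infty$. $\square$

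Thus Theorems 3 and 4 of [Gonzalez Perez, 2023], with the market-independent constant which their proof supplies, hold for no algorithm. The step which fails is equation (24) there. Each worker can be served by rounding up or by rounding down, but different workers may need different directions.

## 5 Bounds on Adaptive Wage Setting

### 5.1 An Algorithm for the GMP

The only tuning parameter is $B=2^J$, with $J$ an integer and $2\le B\le(pK)^{1/3}$. The *default* is the largest such $B$. Put $M=B/p$, so that $K/M\ge4$.

**The tree.** Comparators are the leaves of a tree. Each node $c$ other than the root $o$ has a length $D_c$.

- The children of $o$ are the interval $[0,1]$, with length 1, and the rules $e\in\mathcal E$, with lengths $D(e)+1$.
- A closed dyadic interval of width $2^{-k}$ has level $k$. If $k<J$, its children are its two halves, each with length 1.
- An interval $I$ of level $J$ has a leaf $(d,x)$ for each integer $d\ge1$ and each $x\in I\cap X_{J+d}$. This leaf has length $3d$ and always announces $x$.

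Delete all leaves with $D_c>K/M$. The remaining tree is finite, and every interval still has children. Each set of siblings satisfies $\sum_c2^{-D_c}\le1$, since $\sum_{d\geq1}(2^d+1)8^{-d}<1$. Normalise $2^{-D_c}$ among siblings to obtain priors $\omega_c$, so that $\ln(1/\omega_c)\le D_c$.

Let $V_c=V^{(k)}:=(2^k+2^{J-k})/p$ if $c$ is a half of a level-$k$ interval, and $V_c=M$ otherwise. Define learning rates and, for leaves, fees:

$$\eta_c=\frac1{12}\sqrt{\frac{D_c}{KV_c}},\qquad f_c=12M\eta_c=\sqrt{\frac{D_cM}{K}}\le1.$$

**Weights.** Each leaf has a score $\Phi_c$. Working upwards, the score $\Phi_a$ of an inner node is the unique solution of

$$\sum_{c\text{ child of }a}\omega_c\,e^{\eta_c(\Phi_a-\Phi_c)}=1. \tag{2}$$

Its children receive probabilities $w_c\propto\omega_c\eta_ce^{\eta_c(\Phi_a-\Phi_c)}$. Working downwards, set $q_o=1$ and $q_c=q_aw_c$.

Finally, write $A_i(x)=1-u_iG_i(x)$ and $C_i(x)=xG_i(x)$. Feedback reveals both at $x_i$.

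**Algorithm 1** Rank-Smoothed Nested Weights

**Set** all leaf scores to zero. **For** $i=1,\dots,K$:

1. Compute $q$. Sort the leaves by announced wage, and assign them consecutive intervals $\Lambda_c\subset(0,1]$ of widths $q_c$. Let $x(z)=x_i^c$ for $z\in\Lambda_c$.
2. With probability $1/B$, *probe*: offer a uniform $x_i\in[0,1]$ and, for each leaf, set
$$\hat\ell_c=\lambda M\,G_i(x_i)\,\mathbb 1(x_i^c<x_i).$$
3. Otherwise, draw a uniform $r\in(0,1]$ and offer $x_i=x(r)$. Let $\hat\ell_c$ be the average over $z\in\Lambda_c$ of
$$g(z)=M\Big[A_i(x_i)\,\mathbb 1\big(r-\tfrac1B<z\le r\big)+C_i(x_i)\,\mathbb 1\big(r<z\le r+\tfrac1B\big)\Big].$$
4. If the feedback is blank, set every $\hat\ell_c=0$ instead. Add $\hat\ell_c+f_c$ to the score of each leaf.

**Interpretation.** An observation is shared among wages which are close in rank under $q$. The effective grid therefore becomes finer wherever weight accumulates. The fees make complex comparators pay for their own higher learning rates. The tree removes the logarithm: at level $k$, estimating profit contributes variance of order $2^k/p$, and estimating workers' surplus contributes $2^{J-k}/p$. Both series are geometric.

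### 5.2 Upper Bounds on the Algorithm

**Theorem 4.** *Adversarial Upper Bound at Every Precision.* Let $e$ be a rule in $\mathcal E$ with $D=D(e)$, or a constant wage in $X_{J+D}$ with $D\ge1$ an integer. In every adaptive environment and for every $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\max_{t\le K}\mathrm{Reg}_t(e)\le\frac{3K}B+\sqrt{\frac{KB}p}\Big(121\sqrt D+9\sqrt{\ln(1/\delta)}\Big). \tag{3}$$

Moreover,

$$\mathbb E[\mathrm{Reg}_K(e)]\le\frac{3K}B+129\sqrt{\frac{KBD}p}, \tag{4}$$

which is at most $135\rho\sqrt D$ for the default $B$.

The proof is in Appendix 8.1. Taking $B\asymp K/R$ gives the bound in the Introduction. Taking $p=1$ and $B\asymp(K/\log K)^{1/3}$ recovers the rate of [Gonzalez Perez, 2023] on all sequences, against every wage with $\mathcal O(\log K)$ digits.

**Corollary 5.** *Regret against All Real Wages.* Run the default algorithm on a fixed sequence with empirical law $F$. Then

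$$\mathcal R\le\inf_{d\ge1}\big\{135\rho\sqrt d+K\gamma_{J+d}(F)\big\}. \tag{5}$$

In particular:

- (i) If $F$ is regular, $\mathcal R\le137\rho$.
- (ii) For every $F$, $\mathcal R\le K/4+137\rho$.
- (iii) If distinct reservation wages are at least $1/(BL)$ apart for an unknown $L\ge1$, then $\mathcal R\le137\rho\sqrt{\lceil\log_2(1+L)\rceil}$.

For *iid* draws from $F$, these bounds hold with $4\sqrt K$ added, and (iii) also holds if $v$ has density at most $L$.

*Proof:* Apply (4) to the maximiser of $W_F$ on $X_{J+d}$. For (i)–(iii), use Lemma 2 and $K/B\le2\rho$, with $d=1$ or $d=\lceil\log_2(1+L)\rceil$.

For *iid* draws, write

$$S_i(x)=\int_0^1\mathbb 1(v_i\le x,\,u_i>y)\,dy-xG_i(x)+\lambda\int_0^xG_i(y)\,dy.$$

An empirical distribution function has uniform error above $t$ with probability at most $2e^{-2Kt^2}$ [Massart, 1990]. Its expected uniform error is thus at most $\sqrt{\pi/(2K)}$. Apply this to $v$ and, for each $y$, to the variable which equals $v$ if $u>y$ and 2 otherwise. We obtain

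$$\mathbb E\sup_x\Big|\sum_{i\le K}S_i(x)-KW_F(x)\Big|\le4\sqrt K, \tag{6}$$

which gives the additional term. $\square$

For $p=1$ and fixed $\lambda\in(0,1)$, part (i) matches the lower bound of [Cesa-Bianchi et al., 2025], whose markets are regular. Part (ii) matches Proposition 3.

**Corollary 6.** *Hannan Consistency.* Restart the default algorithm on successive epochs of lengths $2^k\ge8/p$. This policy is Hannan consistent under every *iid* law.

*Proof:* Fix a dyadic wage $x$ and apply (3) with $\delta=k^{-2}$ in epoch $k$. By Borel–Cantelli, $\limsup_t\mathrm{Reg}_t(x)/t\le0$ almost surely. By countability this holds for all dyadic $x$ at once. By (6), the bounded differences inequality and Borel–Cantelli, $t^{-1}\sum_{i\le t}S_i\to W_F$ uniformly, almost surely. Conclude with $\gamma_n(F)\to0$. $\square$

### 5.3 Lower Bound on the GMP

**Theorem 7.** *Stochastic Lower Bound on the Price of Precision.* Let $1/p\le R\le K$. Suppose a policy has expected total welfare at least $-R$ in every *iid* market with nondecreasing $\mathbb E[u\mid v]$. For all integers $d\ge28$ and $n\ge d+11+\frac12\log_2(pR)$, there are an *iid* market and a wage $x\in X_n$ such that

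$$\mathbb E[\mathrm{Reg}_K(x)]\ge2^{-14}K\min\Big\{1,\sqrt{\frac d{pR}}\Big\}.$$

Appendix 8.2 builds an unravelled market, in which every wage that attracts workers loses a little. A nearby market contains one narrow range of profitable wages. Telling the two apart takes many noisy binary searches, and a firm which can afford to lose only $R$ cannot finish them.

Take $R$ of order $\rho$. Any policy with regret $\mathcal O(\rho)$ on regular markets then has regret $\Omega(\min\{K,\rho\sqrt d\})$ against some wage with $\frac13\log_2(pK)+d+\mathcal O(1)$ digits. So the square root in Theorem 4 is necessary, even though a firm which knew $d$ could tune (4) to $\mathcal O(\rho d^{1/3})$.

More generally, let $\mathcal R_n(\pi)$ be the supremum of $\mathbb E[\mathrm{Reg}_K(x)]$ under policy $\pi$, over fixed sequences and $x\in X_n$. Let $\pi_B$ denote Algorithm 1, and put $n_0=\lceil\frac13\log_2(pK)\rceil+39$.

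**Corollary 8.** *Optimality of Algorithm 1.* There is an absolute constant $C$ such that, for every policy $\pi$, some $B$ satisfies

$$\mathcal R_n(\pi_B)\le C\,\mathcal R_n(\pi)\quad\text{for all }n\ge n_0.$$

The proof is in Appendix 8.3.

## 6 Economic Modelling and Policy Implications

**Limited Information Processing Capacity.** Proposition 10 of [Gonzalez Perez, 2023] reports $K^{2/3}/p^2$ as the optimal label efficient rate. Theorem 4 and Appendix 8.3 show that the minimax value of $\mathcal R_{n_0}$ is $\Theta(K^{2/3}p^{-1/3})$. Processing one record in eight therefore doubles the rate, rather than multiplying it by 64.

**Changing Markets.** Let $\mathcal E$ contain all paths of dyadic wages. A path with $s$ changes and $n$-digit wages has a prefix code of length $\mathcal O((s+1)(n+\log K))$. The default policy has regret $\mathcal O\big(\rho\sqrt{(s+1)(n+\log K)}\big)$ against each such path. It needs no knowledge of $s$ or $n$ and no assumption on the workers.

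## 7 Conclusion

No firm can compete with all real wages on all sequences. One policy can nevertheless compete with every finitely described wage, at a cost proportional to the square root of its description length, and that cost is optimal. In regular markets the description length is bounded and regret is $\mathcal O(K^{2/3})$. We have not optimised the constants. The tree has exponentially many leaves, and we make no claim about running time.

## References

[Audibert and Bubeck, 2009] Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*.

[Cesa-Bianchi et al., 2017] Cesa-Bianchi, N., Gaillard, P., Gentile, C., and Gerchinovitz, S. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.

[Cesa-Bianchi et al., 2024] Cesa-Bianchi, N., Cesari, T., Colomboni, R., Fusco, F., and Leonardi, S. The role of transparency in repeated first-price auctions with unknown valuations. *STOC*. arXiv:2307.09478.

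[Cesa-Bianchi et al., 2025] Cesa-Bianchi, N., Colomboni, R., and Kasy, M. Adaptive maximization of social welfare. *Econometrica*, 93(3):1073–1104.

[Chen et al., 2021] Chen, L., Luo, H., and Wei, C.-Y. Impossible tuning made possible: A new expert algorithm and its applications. *COLT*.

[Gaillard et al., 2014] Gaillard, P., Stoltz, G., and van Erven, T. A second-order bound with excess losses. *COLT*.

[Gonzalez Perez, 2023] Gonzalez Perez, C. Adaptive wage setting: A prior-free theory of adverse selection and monopsony markets. University of Oxford.

[Karp and Kleinberg, 2007] Karp, R. and Kleinberg, R. Noisy binary search and its applications. *SODA*.

[Kleinberg and Leighton, 2003] Kleinberg, R. and Leighton, T. The value of knowing a demand curve. *FOCS*.

[Koolen and van Erven, 2015] Koolen, W. and van Erven, T. Second-order quantile methods for experts and combinatorial games. *COLT*.

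[Lattimore, 2015] Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*.

[Marinov and Zimmert, 2021] Marinov, T. and Zimmert, J. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*. arXiv:2110.13282.

[Martin et al., 2022] Martin, M., Mertikopoulos, P., Rahier, T., and Zenati, H. Nested bandits. *ICML*. arXiv:2206.09348.

[Massart, 1990] Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283.

[Okoroafor et al., 2023] Okoroafor, P., Gupta, V., Kleinberg, R., and Goh, E. Non-stochastic CDF estimation using threshold queries. *SODA*. arXiv:2301.05682.

[Zuo, 2026] Zuo, S. Online learning with ordered experts (via two-point feedback). arXiv:2611.07629.

## 8 Appendix

### 8.1 Proof of the Upper Bound for Algorithm 1

We compare the firm's loss with the growth of the root score, and the root score with the comparator's score. Define

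$$\ell_i(x)=A_i(x)+C_i(x)+\lambda\int_x^1G_i(y)\,dy=1+\lambda(1-v_i)-S_i(x).$$

This equals $1+\lambda(1-v_i)$ for $x<v_i$, and $1+\lambda-u_i+(1-\lambda)x$ otherwise. Hence $0\le\ell_i\le2$. The functions $A_i$ and $C_i$ take values in $[0,1]$, with $A_i$ nonincreasing and $C_i$ nondecreasing.

Let $\mathbb E_i$ condition on the past, on $(u_i,v_i)$, and on the current announcements. Call a period *ordinary* if it is not a probe. For an inner node $a$, let $\hat\ell_a$ be the $q$-weighted average of the estimates at the leaves below it.

**Bias of the estimates.** We claim that for every leaf $c$,

$$0\le\hat\ell_c\le M,\qquad\mathbb E_i\hat\ell_c\le\ell_i(x_i^c)\le2,\qquad\mathbb E_i\ell_i(x_i)\le\mathbb E_i\hat\ell_o+3/B. \tag{7}$$

The first claim holds because the two indicators in $g$ are disjoint.

An observed probe has probability $p/B=1/M$. Probes therefore contribute exactly $\lambda\int_{x_i^c}^1G_i$ to $\mathbb E_i\hat\ell_c$. Now fix $z\in\Lambda_c$. The first term of $g(z)$ requires $r\in[z,z+1/B)$, where $A_i(x(r))\le A_i(x_i^c)$. The second requires $r\in[z-1/B,z)$, where $C_i(x(r))\le C_i(x_i^c)$. Since $pM/B=1$, ordinary periods contribute at most $A_i(x_i^c)+C_i(x_i^c)$. This proves the second claim.

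In an observed ordinary period,

$$\hat\ell_o=\int_0^1g=\frac1p\Big[A_i(x_i)\min\{1,Br\}+C_i(x_i)\min\{1,B(1-r)\}\Big]\le\frac2p. \tag{8}$$

On average over $r$, each minimum falls short of one by $1/(2B)$. Put $\bar\ell=\sum_{\text{leaves}}q_c\ell_i(x_i^c)$. Adding the contribution of probes gives $\mathbb E_i\hat\ell_o\ge(1-1/B)\bar\ell-1/B$. Also $\mathbb E_i\ell_i(x_i)\le(1-1/B)\bar\ell+2/B$. This proves the third claim.

**One node.** Let $\Delta_a$ be the change in $\Phi_a$ during period $i$.

**Lemma 9.** For an inner node $a$ with children $c$,

$$\min_c\Delta_c\le\Delta_a\le\sum_cw_c\Delta_c.$$

If $\eta_c(\Delta_a-\Delta_c)\le1$ for all children, then also

$$\sum_cw_c\Delta_c\le\Delta_a+\sum_cw_c\eta_c(\Delta_a-\Delta_c)^2.$$

*Proof:* Let $\alpha_c$ be the terms of (2) before the update, and let $y_c=\eta_c(\Delta_a-\Delta_c)$. Then $\sum\alpha_c=\sum\alpha_ce^{y_c}=1$, so some $y_c\ge0$. From $e^y\ge1+y$ we get $\sum\alpha_cy_c\le0$. From $e^y\le1+y+y^2$ for $y\le1$ we get $\sum\alpha_c(y_c+y_c^2)\ge0$. Divide both inequalities by $\sum\alpha_c\eta_c$. $\square$

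By induction from the leaves and (7), every node satisfies

$$0\le\Delta_a\le\hat\ell_a+1\le2M,\qquad\mathbb E_i\Delta_a^2\le6M. \tag{9}$$

We also have $2M\eta_c\le1$ for every $c\ne o$. For a leaf, $2M\eta_c=f_c/6$. For other nodes, $D_c=1$ and $V_c\ge1/p$ give $2M\eta_c\le B/(6\sqrt{pK})$.

The second part of Lemma 9 therefore applies at every inner node. Multiply it by $q_a$ and sum over these nodes. Writing $a(c)$ for the parent of $c$, the sum telescopes to

$$\hat\ell_o+\sum_{\text{leaves}}q_cf_c\le\Delta_o+\sum_{c\ne o}q_c\eta_c\big(\Delta_{a(c)}-\Delta_c\big)^2. \tag{10}$$

**Bounding the second order terms.** Increments are nonnegative, so (9) gives $\mathbb E_i(\Delta_{a(c)}-\Delta_c)^2\le12M$. In expectation, a leaf thus contributes at most $q_cf_c$ to the right side of (10), and its fee cancels this. The node $[0,1]$ contributes at most $\sqrt{M/K}$.

For $0\le k<J$, it remains to bound

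$$T_k=\sum_{c\text{ of level }k+1}q_c\big(\Delta_{a(c)}-\Delta_c\big)^2.$$

There are three cases.

- *Blank feedback.* All increments lie in $[0,1]$, so $T_k\le1$.
- *An observed probe.* If a level-$k$ interval $a$ does not contain $x_i$, all leaves below it receive the same estimate. By Lemma 9, all increments in that subtree then lie within one of each other. Hence
$$T_k\le1+4M^2\sum_{a\text{ of level }k}q_a\mathbb 1(x_i\in a).$$
- *An observed ordinary period.* By (9), $(\Delta_a-\Delta_c)^2\le2+2\hat\ell_a^2+2\hat\ell_c^2$. By (8), $q_a\hat\ell_a\le2/p$ at every node. Hence
$$T_k\le2+\frac4p\sum_{a\text{ of level }k\text{ or }k+1}\hat\ell_a.$$

An observed probe has probability $1/M$, and it lands in a given level-$k$ interval with probability $2^{-k}$. The last sum has $3\cdot2^k$ terms, each with mean at most 2. Therefore

$$\mathbb E_iT_k\le2+4M2^{-k}+24\cdot2^k/p\le26V^{(k)}.$$

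Summing two geometric series gives

$$\sum_{k<J}\sqrt{V^{(k)}}\le\frac{1+\sqrt2}{\sqrt2-1}\sqrt M\le6\sqrt M. \tag{11}$$

These levels thus contribute at most $\frac{26}{12}\cdot6\sqrt{M/K}=13\sqrt{M/K}$ to (10) in expectation. Combining with (7),

$$\mathbb E_i\ell_i(x_i)\le\mathbb E_i\Delta_o+\kappa,\qquad\kappa=3/B+14\sqrt{M/K}. \tag{12}$$

**Upper bound on the root score.** The comparator $e$ corresponds to a leaf $c$ with $D_c\le3D$. If that leaf was deleted, the right side of (3) exceeds $K$ and there is nothing to prove. Suppose it is present.

Every term of (2) is at most one. For any parent $a$ and child $b$, this gives

$$\Phi_a\le\Phi_b+D_b/\eta_b=\Phi_b+12\sqrt{KV_bD_b}.$$

All scores start at zero. Sum this inequality along the path from $o$ to $c$, using (11) and $Kf_c=\sqrt{KMD_c}$. Restoring the period index, for every $t\le K$,

$$\sum_{i\le t}\big(\Delta_{i,o}-\hat\ell_{i,c}\big)\le\sqrt{KM}\big(84+13\sqrt{D_c}\big). \tag{13}$$

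**Wrapping-up.** Define

$$Z_i=\ell_i(x_i)-\ell_i(x_i^c)+\hat\ell_{i,c}-\Delta_{i,o}.$$

Then $\mathrm{Reg}_t(e)$ is $\sum_{i\le t}Z_i$ plus the left side of (13). By (7), (9), (12) and $M\ge2$,

$$\mathbb E_iZ_i\le\kappa,\qquad Z_i\le2M,\qquad\mathbb E_iZ_i^2\le2+2(2M+6M)\le17M.$$

Put $H=\ln(1/\delta)$. If $H>K/M$, (3) is trivial. Otherwise set $\zeta=\frac14\sqrt{H/(KM)}$, so that $\zeta Z_i\le1$. The inequality $e^y\le1+y+y^2$ shows that

$$\exp\Big(\zeta\sum_{i\le t}(Z_i-\kappa)-17M\zeta^2t\Big)$$

is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$, for all $t\le K$,

$$\sum_{i\le t}Z_i\le K\kappa+17KM\zeta+H/\zeta\le K\kappa+9\sqrt{KMH}.$$

Adding (13) proves (3), because $98+13\sqrt{3D}\le121\sqrt D$. Integrating the tail proves (4), because $9\sqrt\pi/2<8$. For the default $B$ we have $K/B\le2\rho$ and $\sqrt{KM}\le\rho$. $\square$

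### 8.2 Proof of the Lower Bound for the GMP

**Parameters.** Let $N\in\{1,2,4,\dots\}$ be minimal with $N^2\ge2^{12}pR/d$. Then

$$N\le\max\{1,2^7\sqrt{pR/d}\}\le2^5\sqrt{pR}. \tag{14}$$

Set

$$\mu=\frac1{4N},\quad h=\frac\mu{16},\quad\varepsilon=\frac h2,\quad\tau=2^{-d}h,\quad y_b=\frac12+bh,\quad m_b=\frac14+b\mu.$$

For $1\le b\le N$, divide the *block* $[y_{b-1},y_b)$ into $2^d$ half-open *slots* of width $\tau$. By (14), all their endpoints belong to $X_n$. Let $\theta_b$ be the left endpoint of a uniformly chosen slot in block $b$, independently across blocks.

**An unravelled market.** Given $\theta$, let $u\in\{0,1\}$ and form the following groups.

| Group | Mass | Reservation wage | Mean productivity |
|---|---|---|---|
| $0$ | $1/4$ | $1/2$ | $\bar u_0=1/2-8\varepsilon$ |
| $b=1,\dots,N$ | $\mu$ | $\theta_b$ | $\bar u_b=y_b+(1-\lambda)m_{b-1}/16$ |
| top | $1/2$ | $1$ | $1$ |

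We have $7/16\le\bar u_0<\dots<\bar u_N\le35/64$, so $\mathbb E[u\mid v]$ is nondecreasing. Let $W$ be expected welfare. It vanishes below $1/2$, and we claim that

$$-3\varepsilon\le W\le-\varepsilon\ \text{ on }[1/2,y_N],\qquad W\le-\varepsilon\ \text{ on }[y_N,1]. \tag{15}$$

Let $W^0$ be expected welfare when every $\theta_b$ is replaced by $y_b$. Then $W^0(y_0)=-2\varepsilon$, and by (1),

$$W^0(y_b)-W^0(y_{b-1})=\mu(\bar u_b-y_b)-(1-\lambda)m_{b-1}h=0.$$

If $x\in[1/2,y_N]$ attracts exactly the groups $0,\dots,b$, then $|x-y_b|\le h$ and

$$W(x)-W^0(y_b)=\lambda\mu\sum_{j=1}^b(y_j-\theta_j)+(1-\lambda)m_b(y_b-x).$$

The absolute value of this is at most $\lambda h/4+(1-\lambda)h/2\le\varepsilon$. Beyond $y_N$, $W$ is nonincreasing, since the top group contributes zero. This proves (15).

By (15) and the hypothesis on the policy, the expected number of offers in $[1/2,1]$ is at most $R/\varepsilon=128NR$. Let $P$ be the joint law of $\theta$ and the history. We can fix a block $b$ whose number of offers $T_{\rm block}$ satisfies $\mathbb E_PT_{\rm block}\le128R$. Let $T$ count the offers in the slot $[\theta_b,\theta_b+\tau)$.

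**Two nearby markets.** Under $P^*$, all of group $b$ has reservation wage $y_b$. The history is then independent of $\theta_b$.

Under $P'$, only the members of group $b$ with $u=0$ move, to reservation wage $\theta_b+\tau$. Expected welfare $W'$ satisfies $W'\le W\le0$ outside the slot. Inside the slot it is nonincreasing, and

$$W'(\theta_b)=W(\theta_b)+\mu(1-\bar u_b)\theta_b\ge-3\varepsilon+32\varepsilon\cdot\tfrac{29}{64}\cdot\tfrac12\ge4\varepsilon. \tag{16}$$

**Information per offer.** Given $\theta$, feedback under $P^*$ differs from that under $P$ only at offers in block $b$. Under $P'$ it differs only at offers in the slot.

At these offers, in all three markets, rejection has probability at least $1/2$. Each of the two hiring outcomes has probability at least $7/64>1/10$. Either modification moves mass at most $\mu$ from hiring to rejection. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, each such offer contributes at most

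$$p(10\mu^2+2\mu^2)\le p/N^2. \tag{17}$$

**The firm rarely finds the slot.** The chain rule and (17) give

$$\mathrm{KL}(P\|P^*)\le128pR/N^2\le d/32.$$

Put $t=R/d$ and $E=\{T>t,\ T_{\rm block}\le512R\}$. When $T_{\rm block}\le512R$, at most $512d$ slots of block $b$ receive more than $t$ offers. Independence under $P^*$ and $d\ge28$ therefore give

$$P^*(E)\le512d\,2^{-d}\le2^{-d/2}.$$

By data processing, $\mathrm{KL}(P\|P^*)\ge P(E)\ln(1/P^*(E))-\ln2$. Hence

$$P(E)\le\frac1{16\ln2}+\frac2d<\frac16.$$

Markov's inequality gives $P(T_{\rm block}>512R)\le1/4$. It follows that $P(T\le t)\ge7/12$.

**Change of market.** Stop the history when offer number $\lfloor t\rfloor+1$ in the slot is made, before its feedback arrives. If there is no such offer, stop at the horizon. The stopped history and $\theta$ determine the event $\{T\le t\}$.

By (17), the stopped laws under $P$ and $P'$ have divergence at most $pt/N^2\le2^{-12}$. Pinsker's inequality gives $P'(T\le t)\ge1/2$. Since $t\le K/2$, (16) yields

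$$\mathbb E_{P'}[\mathrm{Reg}_K(\theta_b)]\ge4\varepsilon\,\mathbb E_{P'}[K-T]\ge\varepsilon K=\frac K{128N}.$$

Some value of $\theta$ attains this bound, and it defines an *iid* market. Inequality (14) completes the proof. $\square$

### 8.3 Proof of Corollary 8

Let $R=\max\{\rho,\mathcal R_{n_0}(\pi)\}$ and write $R=y\rho$ with $y\ge1$. Then $1/p\le R\le K$ and

$$\tfrac12\log_2(pR)=\tfrac13\log_2(pK)+\tfrac12\log_2y.$$

An *iid* market is a mixture of fixed sequences, and $S_i(0)\ge0$. So $\pi$ satisfies the hypothesis of Theorem 7 with this $R$.

If $y=1$, that theorem with $d=28$ and $n=n_0$ gives $\mathcal R_{n_0}(\pi)\ge2^{-14}\rho$. If $y>1$, then $R=\mathcal R_{n_0}(\pi)$. In both cases,

$$\rho\le R\le2^{14}\mathcal R_n(\pi)\quad\text{for all }n\ge n_0. \tag{18}$$

If $R>K/2$, any $B$ works, since regret is at most $K$. Otherwise let $B=2^J$ be the largest power of two not exceeding $K/R=(pK)^{1/3}/y$. Fix $n\ge n_0$ and put $D=n-J$, so that

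$$1\le D\le n-n_0+41+\log_2y.$$

Theorem 4 gives

$$\mathcal R_n(\pi_B)\le\min\Big\{K,\ 6R+129K\sqrt{D/(pR)}\Big\}. \tag{19}$$

Suppose first that $n-n_0\le\log_2y$. Then $D\le43y$, and $K\sqrt{D/(pR)}=\rho\sqrt{D/y}\le7R$. The claim follows from (18) and (19).

Otherwise take $d=28+\lfloor n-n_0-\frac12\log_2y\rfloor$. This value is admissible in Theorem 7, and $D\le2(n-n_0)+41\le4d$. Hence

$$\mathcal R_n(\pi)\ge2^{-15}K\min\big\{1,\sqrt{D/(pR)}\big\}.$$

Together with (18) and (19), this proves the corollary. $\square$
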